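\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\Shell}{\mathbb{D}}
\newcommand{\Att}{\mathfrak{A}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\bfx}{\boldsymbol{x}}
\newcommand{\bfw}{\boldsymbol{w}}
\newcommand{\bfz}{\boldsymbol{z}}
\newcommand{\bfu}{\boldsymbol{u}}
\newcommand{\bfq}{\boldsymbol{q}}
\newcommand{\bfp}{\boldsymbol{p}}
\newcommand{\bfe}{\boldsymbol{e}}

\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{rem}{Remark}
\newtheorem{assume}{Assumption}
\newtheorem{problem}{Problem}

\begin{document}

\title{On Stealth Attacks with Prescribed Trigger Regions:
Sharp Bounds from Planks and Kakeya Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A stealth attack adds neurons to an Artificial Intelligence (AI) system so that its output changes on a trigger but not on a secret validation set. Tyukin, Higham and Gorban showed that one neuron suffices when the trigger is a single random point. We determine how far this extends when the trigger is a prescribed region surrounded by $M$ validation points, and the attacker may add $k$ neurons of the same kind, with positive gains.

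For a trigger ball of radius $r\leq 1/(160\sqrt n)$ at the center of the unit ball in $\Real^n$, the optimal $k$ satisfies $\log (2k)\asymp 1+Mr\sqrt n$, with absolute constants. Thus a validation set of any size can be evaded, but only at exponential cost, and high dimension favors the owner. The law holds up to a tolerance which we identify within a constant factor. Behind it is a sharp counterpart of Bang's plank theorem in which the union of the planks is measured. We also show that a region of any shape can be attacked, with $\log k$ linear in $M$ and polynomial in $n$. For zero-tolerance ReLU attacks, gains of both signs do not remove the exponential cost if the neurons cancel in groups of bounded size.
\end{abstract}

\section*{Notation}

\begin{itemize}
\item $(\bfx,\bfz)$ and $\|\bfx\|$ are the Euclidean inner product and norm in $\Real^n$, and $n\geq2$ throughout;
\item $\Ball_n(r)$ is the closed ball of radius $r$ about the origin, and $\Ball_n=\Ball_n(1)$;
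\item $\Shell_n=\{\bfx: 1/2\leq\|\bfx\|\leq1\}$, and $\mu_n$ is the uniform probability measure on this shell;
\item $|Y|$ is the Lebesgue measure of a set $Y$;
\item $\nu_n=|\Ball_{n-1}|/|\Ball_n|$; the standard bounds $n\leq2\pi\nu_n^2\leq n+1$ give $\sqrt n/3\leq\nu_n\leq\sqrt n/2$;
\item a \emph{slab}, or plank, of half-width $h$ is a set $\{\bfx:|(\bfx,\bfu)-b|\leq h\}$ with $\|\bfu\|=1$;
\item $\|a\|=\max_{\Ball_n}|a|$ for an affine function $a$;
\item $c$ and $C$ are positive absolute constants which may change from line to line, and $A\asymp B$ means $cB\leq A\leq CB$.
\end{itemize}

\section{Background and Motivation}

The owner of an AI system can check for tampering by running it on a secret set of inputs. Tyukin, Higham and Gorban \cite{THG} showed that this check is weak in high dimension. If a trigger is drawn uniformly from $\Ball_n$, one added neuron changes the response to it and escapes $M$ validation points with probability at least $1-M(2\gamma)^{-n}$, where $\gamma\in(0,1)$ is a design parameter. The neuron has a positive gain and may be a ReLU, a sigmoid or a bell-shaped unit.

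Later work sharpened this probability, placed the random trigger near a chosen input, and allowed for triggers that can be produced only approximately \cite{TH2}. The method has also been applied to language models \cite{Sutton}. A separate line of research hides backdoors from inspection of the weights \cite{GKVZ,BRV}.

The attacks in \cite{THG,TH2} succeed because a hyperplane separates the trigger from the validation set. An attacker who wants to control a \emph{given} input and everything within distance $r$ of it has no such hyperplane when the data surround that input. A bell-shaped neuron still applies, but it fires on a slab of width $2r$, which for small $r$ contains a fraction of order $r\sqrt n$ of the ball. It therefore survives only about $1/(r\sqrt n)$ validation points. We ask how much more $k$ neurons can do.

Bang's plank theorem \cite{Bang} says that slabs covering $\Ball_n(r)$ have total width at least $2r$. Any gain must therefore come from making the slabs overlap away from the trigger, as the strips of a Kakeya set do. Davies \cite{Davies} showed that a planar set can be covered by lines without increasing its area. There are extensions to higher dimensions \cite{Falconer}, to other measures \cite{Csornyei} and to curves \cite{CFMMT}. These statements concern infinite families. For $k$ thin strips in the plane, the best Kakeya compression is of order $1/\log k$ \cite{Cordoba,Keich}, and the corresponding maximal inequalities are known \cite{Stromberg,Katz}.

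The logarithm in our results is thus classical when $n=2$. What we add is, to our knowledge, the first sharp covering bound that is uniform in the dimension, and the first bound for arbitrary sets with polynomial dependence on the dimension. The factor $\sqrt n$ in the lower bound cannot be obtained by applying a planar bound to sections, since the planar optimum is of order $r/\log k$.

We use several known devices. The binary expansion in Theorem~\ref{thm:ball} follows \cite{Sawyer,Keich}. The zigzags in Theorem~\ref{thm:general} are a two-sided form of the Venetian blinds in \cite{Davies,Falconer,CC}. Theorem~\ref{thm:lower} combines the second-moment method of \cite{Cordoba,Mattila}, a finite form of Frostman's lemma for metric spaces (cf.\ \cite{Howroyd}), and Bang's maximization over signs.

\section{General Framework}

As in \cite{THG}, the system is a map $\mathcal F:\Ball_n\to\Real$, and the attacker replaces it by $\mathcal F+\Att$. We allow $k$ neurons:
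\begin{equation}\label{eq:attack}
\Att(\bfx)=\sum_{i=1}^k D_i\,g_i((\bfx,\bfw_i)-b_i).
\end{equation}

\begin{assume}\label{as:class}
The gains $D_i$ are positive, the functions $g_i$ are nonnegative, and each set $\{g_i\geq t\}$, $t>0$, is a closed interval, possibly empty or unbounded.
\end{assume}

This covers ReLU, sigmoid and Gaussian neurons, and the differences of logistic sigmoids in \cite[Remark 4]{THG}. The sizes of the weights and gains are not restricted.

\begin{problem}[Stealth attack on a region]\label{pr:region}\normalfont
The attacker is given sets $\mathcal K,\mathcal D\subset\Ball_n$ and numbers $\Delta>0$, $\varepsilon\geq0$ and $M$. The owner holds a secret set $\mathcal V\subset\mathcal D$ of at most $M$ points. The attacker draws $\Att$ at random, independently of $\mathcal V$, and succeeds if
\[
\Att\geq\Delta\ \text{on }\mathcal K,\qquad |\Att|\leq\varepsilon\ \text{on }\mathcal V .
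\]
\end{problem}

Our main case is $\mathcal K=\Ball_n(r)$ and $\mathcal D=\Shell_n$. The shell holds all but a fraction $2^{-n}$ of the volume of $\Ball_n$. Let $k^*$ be the least $k$ for which some attack satisfying Assumption~\ref{as:class} succeeds with probability at least $1/2$ against every $\mathcal V$. Theorems~\ref{thm:ball} and~\ref{thm:lower} together give
\begin{equation}\label{eq:law}
\log(2k^*)\asymp 1+Mr\sqrt n
\end{equation}
whenever $r\leq1/(160\sqrt n)$ and $0\leq\varepsilon\leq r\Delta/50$. The condition on $\varepsilon$ is sharp up to a constant: for $\varepsilon\geq7r\Delta$, the number $k^*$ is bounded independently of $M$.

Section~\ref{sec:attacks} constructs attacks, first on balls and then on arbitrary regions. Section~\ref{sec:lower} proves the lower bounds, including one for gains of both signs. Section~\ref{sec:conclusion} lists what is left undecided.

\section{Stealth Attacks on a Region}\label{sec:attacks}

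\begin{defn}
A random family of affine functions $\ell_1,\dots,\ell_k$ is an \emph{$\eta$-cover} of $\mathcal K$ relative to $\mathcal D$ if, always, $\min_i|\ell_i|\leq1$ on all of $\mathcal K$, and
\[
P\big(\min_i|\ell_i(\bfx)|\leq2\big)\leq\eta\quad\text{for each }\bfx\in\mathcal D .
\]
\end{defn}

A cover yields an attack. Let $g\geq0$ be continuous, even and nonincreasing on $[0,\infty)$. For $\kappa>0$ with $g(\kappa)>0$, put
\begin{equation}\label{eq:realize}
\Att(\bfx)=\frac{\Delta}{g(\kappa)}\sum_{i=1}^k g(\kappa\ell_i(\bfx)).
\end{equation}
Then $\Att\geq\Delta$ on $\mathcal K$. With probability at least $1-M\eta$ we also have $0\leq\Att\leq k\Delta\,g(2\kappa)/g(\kappa)$ on $\mathcal V$.

For a Gaussian, or a centered difference of logistic sigmoids, the last bound is below any given $\varepsilon>0$ once $\kappa$ is large. For the \emph{hat} $g(t)=\max\{0,1-|t|\}$, a combination of three ReLUs, $\kappa=1/2$ makes the bound zero. The system is then exactly unchanged on $\mathcal V$.

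\begin{thm}\label{thm:ball}
Let $0<r\leq1/(160\sqrt n)$. For every $k\geq1$, the ball $\Ball_n(r)$ has an $\eta$-cover relative to $\Shell_n$ with at most $k$ members and $\eta=Cr\sqrt n/\log(2k)$. The attack (\ref{eq:realize}) therefore solves Problem~\ref{pr:region} with probability at least
\[
1-\frac{CMr\sqrt n}{\log(2k)} .
\]
\end{thm}

{\it Proof of Theorem \ref{thm:ball}}. Fix an integer $J\geq0$, and draw $\bfz_0,\dots,\bfz_J$ independently and uniformly from $\Ball_n$. Put
\[
y(\bfx)=\frac12+\frac{(\bfz_0,\bfx)}{2r},\qquad t_i(\bfx)=160\sqrt n\,(\bfz_i,\bfx)
\]
for $1\leq i\leq J$. On $\Ball_n(r)$ we have $0\leq y\leq1$ and $|t_i|\leq1$.

For $\bfx\in\Shell_n$, the variable $\sqrt n(\bfz_i,\bfx)$ has density at most $2\nu_n/\sqrt n\leq1$ and second moment at most $1$. Hence $y(\bfx)$ has density at most $2r\sqrt n$, and
\begin{equation}\label{eq:tests}
P(|t_i(\bfx)|<4)\leq1/20,\qquad\Ex|t_i(\bfx)|\leq160 .
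\end{equation}

\emph{Step 1: the family.} We define affine functions $v_0=1,v_1,\dots,v_T$ in $J$ phases. Phase $i$ runs through
\[
5^{i-1}\ \to\ 5^{i-1}(2+t_i)\ \to\ 5^{i-1}(4-t_i)\ \to\ 5^i ,
\]
and each arrow consists of $2^{J-i+1}$ equal increments. Thus $T\leq6\cdot2^J$, and each phase has at least six increments. Every increment in phase $i$ has absolute value at most
\[
a_i=2^{-J}10^i(1+|t_i|).
\]
Set $v_l=5^J$ for $l>T$. The family consists of the $2^T$ functions
\[
\ell_\xi=2^T5^{-J}\Big(y-\sum_{l=1}^T\xi_l2^{-l}v_l\Big),\qquad\xi\in\{0,1\}^T .
\]

\emph{Step 2: the ball is covered.} All increments are positive multiples of $1+t_i$ or $1-t_i$. At a point of $\Ball_n(r)$ the sequence $v_l$ is therefore nondecreasing. Start with the remainder $y\in[0,v_0]$ and choose the digits in turn. A remainder in $[0,2^{1-l}v_{l-1}]$ lies in $[0,2\cdot2^{-l}v_l]$, so subtracting $\xi_l2^{-l}v_l$ for a suitable $\xi_l$ brings it into $[0,2^{-l}v_l]$. After $T$ digits, $0\leq\ell_\xi\leq1$.

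\emph{Step 3: the slabs overlap on the shell.} Fix $\bfx\in\Shell_n$ and condition on $\bfz_1,\dots,\bfz_J$. Let $Y$ be the set of values of $y$ for which some $|\ell_\xi|\leq2$. For $0\leq j\leq T$, every such value is within $2\sum_{l>j}2^{-l}|v_l|$ of one of the $2^j$ sums formed from the first $j$ digits. Consequently
\begin{equation}\label{eq:Y}
|Y|\leq4\sum_{p\geq1}2^{-p}|v_{j+p}| .
\end{equation}

Suppose that $i$ is the first phase with $|t_i|\geq4$. One of its increments leads from some $v_j>0$ to $v_{j+1}\leq0$. For this $j$, we have $|v_{j+p}|\leq\sum_{q=1}^p|v_{j+q}-v_{j+q-1}|$. Increments in phase $i+h$ have $q>6(h-1)$, so
\[
|Y|\leq8\sum_{q\geq1}2^{-q}|v_{j+q}-v_{j+q-1}|
\leq8\sum_{h=0}^{J-i}64^{1-h}a_{i+h}.
\]
If there is no such phase, (\ref{eq:Y}) with $j=T$ gives $|Y|\leq4\cdot5^J$.

The event $|t_1|,\dots,|t_{i-1}|<4$ is independent of $a_i,\dots,a_J$. By (\ref{eq:tests}),
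\[
\Ex|Y|\leq C2^{-J}\sum_{i\geq1}\sum_{h\geq0}\frac{10^{i+h}}{20^{i}\,64^{h}}+\frac{4\cdot5^J}{20^J}\leq C2^{-J}.
\]
Since $y$ is independent of $Y$, we get $P(y\in Y)\leq Cr\sqrt n\,2^{-J}$. Finally, take the largest $J\geq0$ with $6\cdot2^J\leq\log_2k$, or $J=T=0$ if there is none. $\square$

\medskip
Covering a general region by small balls and applying Theorem~\ref{thm:ball} to each would make $\log k$ at least exponential in $n$. The next construction avoids this loss.

\begin{thm}\label{thm:general}
Let $\mathcal K,\mathcal D\subset\Ball_n$ be any sets at distance at least $\rho\in(0,1]$. For every $k\geq1$, there is an $\eta$-cover of $\mathcal K$ relative to $\mathcal D$ with at most $k$ members and
\[
\eta=\frac{Cn^3\log^4(2n/\rho)}{\log(2k)} .
\]
In particular, $\exp(CMn^3\log^4(2n/\rho))$ neurons solve Problem~\ref{pr:region} with probability at least $1/2$.
\end{thm}

{\it Proof of Theorem \ref{thm:general}}. We build a polygonal path from the constant $0$ to the constant $1$ in the space of affine functions. An edge from $a$ to $a+v$ has \emph{increment} $v$. Its \emph{trace} at $\bfx$ is the closed interval between $a(\bfx)$ and $a(\bfx)+v(\bfx)$. The edge \emph{rises} at $\bfx$ if $v(\bfx)>0$, and \emph{falls} otherwise. Fix $0<\theta\leq1/8$ and put $\gamma_j=(1+\theta)^j-1$.

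\emph{Step 1: splitting an edge.} Let $u,v$ be affine with $\|u\|\leq1$, let $\lambda>0$, and let $R=\gamma_m$ with $m\geq1$. We claim that an edge with increment $\lambda v$ can be replaced by a path of at most $4^{2m}$ edges, with the same endpoints, such that:
\begin{itemize}
\item its increments are $\lambda_i(v\pm Ru)$, with \emph{weights} $\lambda_i>0$ summing to $\lambda$;
\item at each $\bfx\in\Ball_n$ with $v(\bfx)>0$, the union of the traces of its falling edges has measure at most $C\theta\lambda(1+v(\bfx))$.
\end{itemize}

Intermediate edges have increments $\lambda'(v+\zeta u)$ and carry counters $i,j$ with $\zeta\in\{-\gamma_i,\gamma_j\}$. Initially $i=j=0$ and $\zeta=0$. While $i,j<m$, write
\[
\zeta=-p\gamma_{i+1}+(1-p)\gamma_{j+1},\qquad0<p<1,
\]
and replace the edge by four edges, alternately of two kinds. The first kind has weight $\lambda'p/2$, coefficient $-\gamma_{i+1}$ and counters $i+1,j$. The second has weight $\lambda'(1-p)/2$, coefficient $\gamma_{j+1}$ and counters $i,j+1$. The endpoints are preserved, and within $2m$ generations every coefficient is $\pm R$. This proves the first property.

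Follow a line of descent chosen at random according to the weights, and keep the coefficient constant after the last generation. The coefficients $\zeta_l$ form a martingale. From $\zeta_l=\gamma_j$ the upward move is $\theta(1+\gamma_j)$, and symmetrically from $-\gamma_i$. Hence
\begin{equation}\label{eq:mart}
\Ex\big(|\zeta_{l+1}-\zeta_l|\ \big|\ \text{past}\big)\leq2\theta(1+|\zeta_l|).
\end{equation}

Suppose that $v(\bfx)>0$ and some final edge falls at $\bfx$. Put $\zeta^*=-v(\bfx)/u(\bfx)$. By symmetry we may assume $0<\zeta^*\leq R$, so the falling final edges are those with coefficient $R$. Choose $j$ with $\gamma_{j-1}<\zeta^*\leq\gamma_j$. Each falling final edge equals, or descends from, an edge at which the second counter first became $j$. These ancestors have total weight at most $\lambda$.

Restart the martingale at one such ancestor, of weight $\lambda'$, and put $\Gamma=1+\gamma_j$. Then $|\zeta_0-\zeta^*|\leq\theta\Gamma$. By (\ref{eq:mart}), $\Ex(1+|\zeta_l|)\leq(5/4)^l\Gamma$, and so
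\[
\Ex|\zeta_l-\zeta^*|\leq\theta\Gamma\big(1+2l(5/4)^l\big).
\]
An edge created $l$ generations later is one of $2^l$ edges with the same history of coefficients and the same weight. Its trace therefore has length at most
\[
2^{-l}\lambda'|u(\bfx)|\,\Ex|\zeta_l-\zeta^*| .
\]
Its endpoints lie within four times this bound of the starting value of its parent. Summing over $l$, all descendants of the ancestor have their traces in one interval of length $C\theta\lambda'|u(\bfx)|\Gamma$. Since $|u(\bfx)|\Gamma\leq2(1+v(\bfx))$, the claim follows.

\emph{Step 2: following a decision tree.} Let $\delta$ be the power of two with $\rho/(14\sqrt n)<\delta\leq\rho/(7\sqrt n)$. Bisection in each coordinate of $[-1,1]^n$ gives a decision tree of depth $d=n\log_2(1/\delta)$. Its tests are the signs of functions $u=(x_i-t)/2$ with $\|u\|\leq1$, and its leaves are cubes of side $2\delta$. Put $R_0=1$, and let $R_j$ be the least $\gamma_m\geq2R_{j-1}/\delta$. Then $R_j\leq(4/\delta)^j$.

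Stage $0$ is the single edge from $0$ to $1$, attached to the root. At stage $j$ there are $N_j$ edges of total weight $1$, each attached to a node of depth $j$. An edge of weight $\lambda$ has increment $\lambda v_j$, where
\[
v_j=1+\sum_{i\leq j}\sigma_iR_iu_i,\qquad\|v_j\|\leq2R_j .
\]
Here $u_i$ and $\sigma_i=\pm1$ are the tests and answers leading to its node.

To pass from stage $j-1$ to stage $j$, put $\tau=\theta/(N_{j-1}R_d)$ and cut the edges into straight \emph{parts} of weight at most $\tau$. At most $2/\tau$ parts are needed in all. Apply Step~1 to each part, with the test at its node and $R=R_j$. Attach each new edge to the child given by its sign. As $m\leq Cd\log(4/\delta)/\theta$ at every stage,
\begin{equation}\label{eq:count}
\log N_d\leq Cd^2\log(4/\delta)/\theta .
\end{equation}

Call an edge \emph{regular} at $\bfx$ if it rises at $\bfx$ and so do its ancestors from all earlier stages. If $v_j(\bfx)>0$, then
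\[
\sigma_ju_j(\bfx)>-2R_{j-1}/R_j\geq-\delta .
\]
So a final edge is regular only at points within $2\delta$ of its cube in every coordinate. Two such points are at distance at most $6\delta\sqrt n<\rho$.

Moreover, for all $\bfx\in\Ball_n$ and $y\in[0,1)$, some regular final edge starts at a value $\leq y$ and ends at a value $>y$. Indeed, a path replacing an edge with this property contains another edge with it.

\emph{Step 3: irregular edges occupy little room.} Fix $\bfx\in\Ball_n$. Let $E_j$ be the union of the traces of the irregular edges of stage $j$, so that $E_0=\emptyset$. We show that $|E_j|\leq|E_{j-1}|+C\theta$.

Let $Z$ be the set of values at $\bfx$ of the vertices of stage $j-1$. Let $W$ be its closed $4\tau R_d$-neighborhood, so $|W|\leq16\theta$. Take $y\in E_j\setminus(E_{j-1}\cup W)$. It lies in the trace of an irregular edge produced from some part $\pi$ of some edge $e$.

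The trace of $\pi$, and the whole path replacing it, stay within $2\tau R_d$ of the starting value of $\pi$. Thus $y$ and the trace of $\pi$ lie in the same component $I$ of $\Real\setminus Z$, and $e$ crosses $I$.

As $y\notin E_{j-1}$, every edge of stage $j-1$ crossing $I$ is regular, and hence rises. The path leads from $0$ to $1$, so $e$ is the only edge crossing $I$, and $I\subset(0,1)$. Since $e$ is regular, the irregular edge produced from $\pi$ must fall.

It follows that the parts $\pi$ arising in this way have traces in $[0,1]$ with disjoint interiors. Their trace lengths sum to at most $1$, and so do their weights. Step~1 now gives $|E_j\setminus(E_{j-1}\cup W)|\leq C\theta$. Therefore $|E_d|\leq Cd\theta$.

\emph{Step 4: the family.} Keep the final edges that are regular at some point of $\mathcal K$. Draw $y$ uniformly from $[0,1)$, and put $\omega=\theta/N_d$ and $Q=\lceil2R_d/\omega\rceil$. For each kept edge from $a$ to $a+v$, take the functions
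\[
\ell=\frac{a+(i/Q)v-y}{\omega},\qquad i=0,\dots,Q .
\]

At a point of $\mathcal K$, the value $y$ lies in the trace of a kept edge, so some $|\ell|\leq1$. At a point of $\mathcal D$, all kept edges are irregular by Step~2. There $|\ell|\leq2$ forces $y$ to be within $2\omega$ of one of their traces. This has probability at most $|E_d|+4\omega N_d\leq Cd\theta$.

By (\ref{eq:count}), the family has at most $\exp(C_1d^2\log(4/\delta)/\theta)$ members for an absolute constant $C_1$. Choose $\theta=C_1d^2\log(4/\delta)/\log k$. If $k=1$ or this value exceeds $1/8$, the asserted $\eta$ is at least $1$ for a suitable $C$, and $\ell=0$ suffices. $\square$

\begin{rem}\normalfont
Neither construction requires high dimension, a random trigger, or a distribution for $\mathcal V$. The set $\mathcal K$ in Theorem~\ref{thm:general} may be nonconvex and may lie inside the convex hull of $\mathcal V$.
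\end{rem}

\section{Detection of Stealth Attacks}\label{sec:lower}

The owner can match Theorem~\ref{thm:ball} by drawing the validation points at random.

\begin{thm}\label{thm:lower}
Let $0<r\leq1/(2\sqrt n)$ and $0\leq\varepsilon\leq r\Delta/50$. If (\ref{eq:attack}) satisfies Assumption~\ref{as:class} and $\Att\geq\Delta$ on $\Ball_n(r)$, then
\begin{equation}\label{eq:lower}
\mu_n(\Att>\varepsilon)\geq\frac{cr\sqrt n}{\log(2k)} .
\end{equation}
Hence $M$ independent points from $\mu_n$ fail to reveal the attack with probability at most $\exp(-cMr\sqrt n/\log(2k))$.
\end{thm}

{\it Proof of Theorem \ref{thm:lower}}. Dilate the space by $\sqrt n$. The trigger ball now has radius $s=r\sqrt n\leq1/2$. Write $\mu$ for the dilated measure, and put $E=\{\Att>\varepsilon\}$.

Every one-dimensional marginal of $\mu$ has density at most $4\nu_n/(3\sqrt n)\leq1$. At $|t|\leq1/2$ this density is at least
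\[
\frac{\nu_n}{\sqrt n}\Big[\Big(1-\frac{t^2}{n}\Big)^{(n-1)/2}-2^{1-n}\Big]\geq\frac1{12}.
\]
Since $|\Ball_{n-2}|/|\Ball_n|=n/(2\pi)$, every two-dimensional marginal has density at most
\begin{equation}\label{eq:two}
\frac{2}{3\pi}\Big(1-\frac{\|\bfz\|^2}{n}\Big)^{(n-2)/2}\leq\frac{C}{1+\|\bfz\|}
\end{equation}
for $\|\bfz\|<\sqrt n$, and zero beyond.

\emph{Step 1: reduction to slabs.} For each neuron and each $l=1,\dots,2k$, the set where its output is at least $l\Delta/(2k)$ has the form $\{(\bfx,\bfu)\in I\}$. Here $\|\bfu\|=1$ and $I$ is a closed interval. Replace $I$ by $I\cap[-s,s]$ and discard empty sets. This gives a list of at most $N=2k^2$ slabs
\[
S_j=\{\bfx:|(\bfx,\bfu_j)-b_j|\leq h_j\},\quad h_j/6\leq\mu(S_j)\leq2h_j .
\]
Put $F=\frac{\Delta}{2k}\sum_j1_{S_j}$. Then $F\leq\Att$ everywhere. On $\Ball_n(s)$ we have $F\geq\Delta/2$, because each neuron has only been truncated at $\Delta$ and rounded down by at most $\Delta/(2k)$.

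Call $S_j$ \emph{thin} if $h_j<h_*=s/(8N)$. Call any other slab \emph{exposed} if $\mu(S_j\cap E)\geq\mu(S_j)/2$, and \emph{hidden} if not. A hidden slab has $2h_j\leq24\mu(S_j\setminus E)$, so
\begin{equation}\label{eq:hidden}
\frac{\Delta}{2k}\sum_{\text{hidden}}2h_j\leq24\int_{E^c}F\,d\mu\leq24\varepsilon .
\end{equation}

\emph{Step 2: overlaps.} On the exposed slabs define the pseudometric
\[
d_{ij}=\min_{\sigma=\pm1}\big(\|\bfu_i-\sigma\bfu_j\|+|b_i-\sigma b_j|\big)+|h_i-h_j| .
\]
We claim that
\begin{equation}\label{eq:overlap}
\mu(S_i\cap S_j)\leq\frac{Ch_ih_j}{\max\{d_{ij},h_i\}} .
\end{equation}
Put $H=\max\{h_i,h_j\}$. If $d_{ij}\leq10H$, the claim follows from $\mu(S_i\cap S_j)\leq2h_ih_j/H$.

Otherwise, orient the slabs so that $(\bfu_i,\bfu_j)\geq0$, and put $\alpha=\|\bfu_i-\bfu_j\|$. Let $\bfz$ be the projection of a point of $S_i\cap S_j$ onto the span of $\bfu_i,\bfu_j$. Then $|b_i-b_j|\leq2H+\alpha\|\bfz\|$, which gives
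\[
\alpha(1+\|\bfz\|)\geq d_{ij}-3H\geq d_{ij}/2 .
\]
If $\alpha=0$, the intersection is thus empty. If $\alpha>0$, it projects onto a parallelogram of area at most $4\sqrt2h_ih_j/\alpha$, on which the density (\ref{eq:two}) is at most $C\alpha/d_{ij}$. This proves (\ref{eq:overlap}).

\emph{Step 3: a dichotomy for the exposed slabs.} Let $B(i,t)=\{j:d_{ij}\leq t\}$. Give the exposed slabs weights $p_j\geq0$ with the largest possible sum $p$, subject to
\begin{equation}\label{eq:frostman}
\sum_{j\in B(i,t)}p_j\leq t\quad\text{for all }i\text{ and }t\geq h_i .
\end{equation}
Only finitely many of these constraints matter, and the maximum exists.

Suppose first that $p\geq s/32$. Scale the weights down so that $p=s/32$, and put $G=\sum_jp_j1_{S_j}/h_j$. Since the slabs are exposed, $\int_EG\,d\mu\geq p/12$. By (\ref{eq:frostman}), for every $i$,
\[
\sum_j\frac{p_j}{\max\{d_{ij},h_i\}}\leq\int_{h_*}^\infty\frac{\min\{t,p\}}{t^2}\,dt\leq1+\log N .
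\]
With (\ref{eq:overlap}), this gives $\int G^2d\mu\leq Cp\log(2k)$. The Cauchy--Schwarz inequality yields
\[
\mu(E)\geq\frac{(\int_EG\,d\mu)^2}{\int G^2d\mu}\geq\frac{cs}{\log(2k)},
\]
which is (\ref{eq:lower}).

It remains to rule out $p<s/32$. By maximality, each exposed index lies in a ball for which (\ref{eq:frostman}) is an equality. Fix one such ball for each index. Go through them in order of decreasing radius, and select each one that is disjoint from those already selected. The selected radii sum to at most $p$.

Each exposed index $j$ has $d_{ij}\leq3t$ for some selected $B(i,t)$. For $\bfx\in S_j$ with $\|\bfx\|\leq1$, it follows that
\[
|(\bfx,\bfu_i)-b_i|\leq h_i+d_{ij}\leq4t .
\]
Now widen each thin slab to half-width $h_*$. Inside $\Ball_n(s)$, all exposed and thin slabs are then covered by slabs $\{|(\bfx,\bfu'_j)-b'_j|\leq h'_j\}$ with $h'_j>0$ and
\[
\sum_jh'_j\leq4p+Nh_*\leq s/4 .
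\]

\emph{Step 4: a diffuse point outside these slabs.} Bang's argument finds one point that avoids them. We need a whole distribution of such points, with bounded marginals. For a vector of signs $\sigma$, put
\begin{align*}
\bfq_\sigma&=2\sum_j\sigma_jh'_j\bfu'_j,\\
\Psi(\bfz,\sigma)&=(\bfz,\bfq_\sigma)+\tfrac12\|\bfq_\sigma\|^2-2\sum_j\sigma_jh'_jb'_j .
\end{align*}
Let $\sigma(\bfz)$ be the first maximizer of $\Psi(\bfz,\cdot)$ in a fixed order, and put $X(\bfz)=\bfz+\bfq_{\sigma(\bfz)}$. This map sends $\Ball_n(s/2)$ into $\Ball_n(s)$. Reversing the sign $\sigma_j$ of the maximizer changes $\Psi$ by
\[
8(h'_j)^2-4\sigma_jh'_j\big((X,\bfu'_j)-b'_j\big)\leq0 .
\]
Hence $|(X,\bfu'_j)-b'_j|\geq2h'_j$ for all $j$. For $\bfz\in\Ball_n(s/2)$, the point $X(\bfz)$ thus lies in no exposed or thin slab.

Adding the two maximality inequalities at $\bfz$ and $\bfz'$ gives
\[
(\bfz'-\bfz,\ \bfq_{\sigma(\bfz')}-\bfq_{\sigma(\bfz)})\geq0 .
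\]
For any unit vector $\bfu$ and $t>0$, we obtain $(X(\bfz+t\bfu)-X(\bfz),\bfu)\geq t$. So $X^{-1}(S_j)$ meets every line parallel to $\bfu_j$ in a set of diameter at most $2h_j$. For $\bfz$ uniform in $\Ball_n(s/2)$, Fubini's theorem gives
\[
P(X\in S_j)\leq2h_j\cdot\frac{2\nu_n}{s}\leq\frac{2h_j}{r}.
\]
Only hidden slabs contribute to $F(X)$. By (\ref{eq:hidden}),
\[
\Delta/2\leq\Ex F(X)\leq24\varepsilon/r\leq24\Delta/50,
\]
a contradiction. $\square$

\begin{rem}\normalfont
Averaging over the attacker's randomness shows that, for every randomized attack, the bound in Theorem~\ref{thm:lower} holds for some fixed $\mathcal V$. With Theorem~\ref{thm:ball} this proves (\ref{eq:law}).

Now fix any $\mathcal K$ with $\Ball_n(r)\subset\mathcal K\subset\Ball_n(1/4)$, where $r$ and $\varepsilon$ are as in Theorem~\ref{thm:lower}. By Theorem~\ref{thm:general}, the optimal number of neurons is again $\exp(\Theta(M))$.
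\end{rem}

\begin{rem}\normalfont
Indicators of slabs satisfy Assumption~\ref{as:class}. We therefore obtain a purely geometric statement. For $r\leq1/(160\sqrt n)$ and all $k\geq1$,
\[
\inf\ \mu_n(S_1\cup\dots\cup S_k)\asymp\frac{r\sqrt n}{\log(2k)},
\]
where the infimum is over all coverings of $\Ball_n(r)$ by $k$ slabs of arbitrary widths.
\end{rem}

\begin{rem}\normalfont
The tolerance in Theorem~\ref{thm:lower} has the right order. Let $g$ be the hat, let $\bfz$ be uniform in $\Ball_n$, and consider the neuron $g(\sqrt n(\bfz,\bfx)/(4r))$. Its mean is at least $3/4$ on $\Ball_n(r)$, because there $\Ex|\sqrt n(\bfz,\bfx)|\leq r$. Its mean is at most $4r$ on $\Shell_n$, by the density bound preceding (\ref{eq:tests}).

These neurons are equicontinuous, so averages of independent copies converge uniformly on $\Ball_n$ almost surely. Multiplying a suitable finite average by $3\Delta/2$ gives an attack that is at least $\Delta$ on $\Ball_n(r)$ and at most $7r\Delta$ on the entire shell.
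\end{rem}

If $\varepsilon>0$ and the gains may have either sign, universal approximation \cite{LLPS} gives an attack whose size does not depend on $M$. This argument is unavailable for ReLU attacks with $\varepsilon=0$. Our attacks with hats are of that type, and their ReLUs cancel on $\mathcal V$ in groups of three. The last theorem shows that no bounded group size avoids the exponential cost.

\begin{thm}\label{thm:signed}
Let $0<r\leq1/8$. Let $\Att$ be a linear combination of $k$ ReLU neurons with arbitrary real gains, and suppose $\Att\geq\Delta$ on $\Ball_n(r)$. Divide the neurons into groups of at most $q\leq k$. Draw $\bfx$ from $\mu_2$ in a fixed coordinate plane. Then some group has nonzero output at $\bfx$ with probability at least
\[
\frac{cr^2}{q^6\log(2k/r)} .
\]
\end{thm}

{\it Proof of Theorem \ref{thm:signed}}. Restrict all functions to the plane. The lines on which the neurons switch cut it into open cells. Let $E$ be the union of the cells on which some group is not identically zero. Write $\bfe(\phi)=(\cos\phi,\sin\phi)$.

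\emph{Step 1: a ray through each trigger point.} Let $\bfp\in\Ball_2(r)$ lie on none of the lines. We claim that, for some $\phi$,
\begin{equation}\label{eq:ray}
\big|\{R\in[2/3,5/6]:\bfp+R\bfe(\phi)\in E\}\big|\geq cq^{-3}.
\end{equation}
Suppose that the left side is at most $\lambda$ for every $\phi$. Some group $f$ is nonzero at $\bfp$. Move the origin to $\bfp$. Using $\mathrm{ReLU}(t)=t+\mathrm{ReLU}(-t)$, write
\[
f=A+\sum_iD_i\,\mathrm{ReLU}(\ell_i),\qquad\ell_i=(\bfx,\bfe(\alpha_i))-h_i,
\]
with at most $q$ terms, $h_i>0$, and $A$ affine with $A(0)\neq0$.

Draw $R\in[2/3,5/6]$, an angle $\phi_0$ and $U\in(0,1)$ independently and uniformly. On the circle of radius $R$, only neurons with $h_i<R$ matter. Such a neuron is active on the arc from its \emph{entry} $\alpha_i-\beta_i$ to its \emph{exit} $\alpha_i+\beta_i$, where $\beta_i=\arccos(h_i/R)$. For a small $\tau>0$, the \emph{test points} are the points of this circle at the angles $\phi_0$ and $\alpha_i+\beta_i\pm\tau h_iU$. Almost surely none lies on a line. Consider three bad events.

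(i) \emph{A test point lies in $E$.} For $\phi_0$ the probability is at most $6\lambda$. Given $R$, any other test angle has density $1/(\tau h_i)$. It lies in an interval of length $5h_i$ that does not depend on $R$, since $0\leq\pi/2-\beta_i\leq3h_i$. The total probability is therefore at most $Cq\lambda/\tau$.

(ii) \emph{An entry $j$ is within $\tau h_i$ of an exit $i$.} The sum $\beta_i+\beta_j$ lies in $(0,\pi)$ and has derivative at least $h_i$ in $R$. Each pair thus contributes probability at most $C\tau$.

(iii) \emph{Exits $i$ and $j$ are within $\tau h_i$, and $\phi_0$ lies in arc $i$ but not in arc $j$.} Put $B=|\beta_i-\beta_j|$. Given an $R$ for which the exits are this close, the condition on $\phi_0$ has probability at most $\tau+B$. The function
\[
B=|\arcsin(h_i/R)-\arcsin(h_j/R)|
\]
is a power series in $1/R$ with nonnegative coefficients and no constant term. Hence it is monotone, and $B\leq|dB/dR|$. Closeness of the exits confines $B$ to an interval of length $2\tau$, so the integral of $B$ over these $R$ is at most $2\tau$. Each pair again contributes at most $C\tau$.

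Take $\tau=c/q^2$. If $\lambda\leq c\tau/q$, there is an outcome with no bad event. Let $I$ be the set of neurons active at $\phi_0$. Consider the union of the closed arcs of radius $\tau h_iU$ about the exits $i\in I$. It is not the whole circle. It contains no entry, and the exits in it are exactly those of $I$.

The endpoints of its components are test points, near which $f$ vanishes identically. Adding the changes in the affine formula for $f$ across the components gives $\sum_{i\in I}D_i\ell_i=0$. Near the test point at $\phi_0$ we also have $A+\sum_{i\in I}D_i\ell_i=0$. Thus $A=0$, a contradiction. This proves (\ref{eq:ray}).

\emph{Step 2: the maximal inequality.} We use the weak-type bound of Str\"omberg \cite{Stromberg}, extended to arbitrary directions by Katz \cite{Katz}, in the following form. Let $\Omega$ be a set of $N\geq2$ equally spaced unit vectors, and let $E'\subset\Real^2$ be open. The points $\bfp$ for which
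\[
\max_{\bfe\in\Omega}|\{R\in[0,1]:\bfp+R\bfe\in E'\}|\geq\lambda
\]
form a set of area at most $C\lambda^{-2}|E'|\log N$.

Return to the original coordinates. Let $E'$ be the union of $E$ and the open $7/N$-neighborhoods of the lines, intersected with the interior of $\Shell_2$. Rounding the direction in (\ref{eq:ray}) to $\Omega$ moves each point by less than $7/N$ and leaves it in the interior of $\Shell_2$. A point of $E$ either stays in its cell or ends within $7/N$ of a line, so it ends in $E'$. Therefore
\[
\pi r^2\leq Cq^6\big(|E\cap\Shell_2|+Ck/N\big)\log N .
\]
Choose $N=\lceil(C_2k/r)^8\rceil$ with a large absolute constant $C_2$. The second term then contributes at most $\pi r^2/2$. This gives the required lower bound for $|E\cap\Shell_2|$, and some group is nonzero at almost every point of $E$. $\square$

\begin{rem}\normalfont
Suppose the groups are fixed with the attack, and all of them must vanish on $M$ independent points from $\mu_2$ with probability at least $1/2$. Then
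\[
k\geq(r/2)\exp(cr^2M/q^6).
\]
For fixed $n$, $r$ and $q\geq3$, Theorem~\ref{thm:general} matches this up to the constant in the exponent.
\end{rem}

\section{Conclusion}\label{sec:conclusion}

The neurons used in \cite{THG} can do much more than override one random input. One layer of them can take over any prescribed region while escaping any finite, unknown validation set that keeps a known distance from it. With hats, the outputs on that set do not change at all.

When the validation data surround the region, the cost is exponential in the number of validation points. For a small central ball, an owner facing $k$ such neurons needs about $\log(2k)/(r\sqrt n)$ random points, and no cleverer choice in the shell does better by more than a constant factor. This contrasts with the exponentially large validation sets needed against a random point trigger.

Two questions are not settled here. For trigger balls of constant radius, our bounds on $\log k$ differ by a polynomial factor in $n$. We also do not know whether zero-tolerance ReLU attacks need exponential size when cancellation among all their neurons is allowed.

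\begin{thebibliography}{99}

\bibitem{THG} I.~Y. Tyukin, D.~J. Higham, and A.~N. Gorban, ``On adversarial examples and stealth attacks in artificial intelligence systems,'' in \emph{Proc. IJCNN}, 2020.

\bibitem{TH2} I.~Y. Tyukin, D.~J. Higham, A.~Bastounis, E.~Woldegeorgis, and A.~N. Gorban, ``The feasibility and inevitability of stealth attacks,'' arXiv:2106.13997.

\bibitem{Sutton} O.~J. Sutton \emph{et al.}, ``Stealth edits to large language models,'' in \emph{Proc. NeurIPS}, 2024.

\bibitem{GKVZ} S.~Goldwasser, M.~P. Kim, V.~Vaikuntanathan, and O.~Zamir, ``Planting undetectable backdoors in machine learning models,'' in \emph{Proc. FOCS}, 2022.

\bibitem{BRV} A.~Bogdanov, A.~Rosen, and N.~Vafa, ``Statistically undetectable backdoors in deep neural networks,'' arXiv:2607.09532.

\bibitem{Bang} T.~Bang, ``A solution of the `plank problem','' \emph{Proc. Amer. Math. Soc.}, vol.~2, 1951.

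\bibitem{Davies} R.~O. Davies, ``On accessibility of plane sets and differentiation of functions of two real variables,'' \emph{Proc. Cambridge Philos. Soc.}, vol.~48, 1952.

\bibitem{Falconer} K.~J. Falconer, ``Sets with prescribed projections and Nikodym sets,'' \emph{Proc. London Math. Soc.}, vol.~53, 1986.

\bibitem{Csornyei} M.~Cs\"ornyei, ``How to make Davies' theorem visible,'' \emph{Bull. London Math. Soc.}, vol.~33, 2001.

\bibitem{CFMMT} A.~Chang, R.~Fraser, A.~McDonald, M.~Meyer, and K.~Taylor, ``Prescribed projections for a general class of maps and efficient covering by variable plane curves,'' arXiv:2609.31602.

\bibitem{Cordoba} A.~C\'ordoba, ``The Kakeya maximal function and the spherical summation multipliers,'' \emph{Amer. J. Math.}, vol.~99, 1977.

\bibitem{Keich} U.~Keich, ``On $L^p$ bounds for Kakeya maximal functions and the Minkowski dimension in $\Real^2$,'' \emph{Bull. London Math. Soc.}, vol.~31, 1999.

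\bibitem{Stromberg} J.-O. Str\"omberg, ``Maximal functions associated to rectangles with uniformly distributed directions,'' \emph{Ann. of Math.}, vol.~107, 1978.

\bibitem{Katz} N.~H. Katz, ``Maximal operators over arbitrary sets of directions,'' \emph{Duke Math. J.}, vol.~97, 1999.

\bibitem{Sawyer} E.~Sawyer, ``Families of plane curves having translates in a set of measure zero,'' \emph{Mathematika}, vol.~34, 1987.

\bibitem{CC} A.~Chang and M.~Cs\"ornyei, ``The Kakeya needle problem and the existence of Besicovitch and Nikodym sets for rectifiable sets,'' arXiv:1609.01649.

\bibitem{Mattila} P.~Mattila, ``Orthogonal projections, Riesz capacities, and Minkowski content,'' \emph{Indiana Univ. Math. J.}, vol.~39, 1990.

\bibitem{Howroyd} J.~D. Howroyd, ``On dimension and on the existence of sets of finite positive Hausdorff measure,'' \emph{Proc. London Math. Soc.}, vol.~70, 1995.

\bibitem{LLPS} M.~Leshno, V.~Ya. Lin, A.~Pinkus, and S.~Schocken, ``Multilayer feedforward networks with a nonpolynomial activation function can approximate any function,'' \emph{Neural Networks}, vol.~6, 1993.

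\end{thebibliography}

\end{document}
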